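# The Weakest Differences That Sparsity Information Can Reveal in Large-scale Multiple Two-sample $t$ Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two mean vectors are sparse, uncorrelated screening lowers the signal size that $m$ two-sample $t$ tests need under false discovery rate (FDR) control. If the vectors differ on most of their support, existing theory gives full power at every fixed multiple of $\sqrt{\log m}$ standard errors and leaves no boundary. *How small can the differences be?* We show that the boundary is of order $1/\sqrt{\log m}$, where a single $t$ statistic carries asymptotically no information, and we find the exact minimax power there. Suppose the support has size $s=m^\beta$ and each difference on it is at least $c/\sqrt{\mathcal E\log s}$ standard errors. The minimax power then converges to $\min\{1,\alpha\cosh^2(c/2)\}$. The factor $\mathcal E$ is the cost of not knowing the variances. It is an explicit function of the sample size divided by $\log s$, and it increases from $2/\pi$ to $1$. For normal populations with equal variances, this power is attained with finite-sample FDR control for all mean vectors. For polylogarithmic sample sizes, it is attained with asymptotic FDR control without normality or equal variances.

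## 1 Introduction

Consider the two-sample problems
$$H_{i0}:\mu_{i,1}=\mu_{i,2}\quad\text{versus}\quad H_{i1}:\mu_{i,1}\ne\mu_{i,2},\qquad 1\le i\le m,$$
based on independent samples of sizes $n_1$ and $n_2$ with unknown variances $\sigma_{i,j}^2>0$. Put $v_{i,j}^2=\sigma_{i,j}^2/n_j$, $v_i^2=v_{i,1}^2+v_{i,2}^2$ and
$$\delta_i=\frac{\mu_{i,1}-\mu_{i,2}}{v_i},\qquad h_i=\frac1{v_i}\Big(\frac{v_{i,2}}{v_{i,1}}\mu_{i,1}+\frac{v_{i,1}}{v_{i,2}}\mu_{i,2}\Big).$$
With known variances, $\delta_i$ is the mean of the test statistic and $h_i$ is the mean of the uncorrelated screening statistic of Liu (2014).

Suppose $m^\beta$ hypotheses are false, with $|\delta_i|=\theta\sqrt{\log m}$. The Benjamini and Hochberg (1995) (B-H) method has its power boundary at $\theta=\sqrt{2(1-\beta)}$. This is optimal if only the test statistics are used (Abraham et al., 2024). Liu (2014) assumes that $|h_i|$ is large for the signals and for only $m^\gamma$ true nulls. His uncorrelated screening (US) procedure then has power tending to one for $\theta>\sqrt{\max(0,2\gamma-2\beta)}$.

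For $\gamma<\beta$ this bound is zero. This is the case of two sparse vectors that differ on most of their support, as in Liu's Models 1 and 3. *How small can the differences be, if the FDR must be controlled for all mean vectors?* Screening locates the support, but it cannot show that the means differ there. The $t$ statistics have to establish this jointly.

We answer the question exactly. If the means differ on the whole support, the threshold for power one is
$$|\delta_i|=\frac{2\operatorname{arccosh}(\alpha^{-1/2})}{\sqrt{\mathcal E\,\beta\log m}},$$
with $\mathcal E\in[2/\pi,1]$ given in (3.1). Under Liu's moment and sample size conditions, $\mathcal E\to1$, and the signal size in his theorem is reduced by a factor of order $\log m$. We also obtain the minimax power below the threshold. For normal populations the results cover sample sizes that are fixed or proportional to $\log m$.

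Later work develops Liu's idea by ranking and by grouping (Cai et al., 2019; Xia et al., 2020). Lei and Fithian (2018) and Ignatiadis and Huber (2021) use general covariates with finite-sample FDR control. To our knowledge, none of these gives power one for vanishing $\delta_i$. Section 3.2 shows that this is impossible for any method that remains valid under arbitrary non-null distributions.

The closest results concern counting nonzero normal means. Jin (2008) uses Fourier deconvolution for this purpose. Carpentier and Verzelen (2019) show that $1/\sqrt{\log s}$ is the right order of separation among $s$ normal means with a common variance, up to unspecified constants. Our contributions are the exact power under FDR control, the exact cost of Studentization, and a procedure that needs no normality.

Several tools are borrowed. The confidence bound in Case I below is of the type used by Donoho (1988) and Brennan et al. (2020). The products in Case II go back to McLeish (1974). The lower bound uses two priors, as in Lepski et al. (1999). Chebyshev polynomials and the three-lines theorem are applied to related counting problems by Wu and Yang (2019) and Jana et al. (2020). Our main new tool is an identity between the noncentral $t$ density and the kernel of Bargmann (1961).

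Section 2 defines the procedure and Section 3 states the results. Section 4 evaluates the constants, Section 5 discusses limitations, and Section 6 contains the proofs. Throughout, $\ell=\log m$, $n=n_1+n_2$ and $\nu=n-2$. The sets of true and false nulls are $\mathcal H_0$ and $\mathcal H_1$. We write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail, $\mathrm i$ for the imaginary unit, and $C$ for constants that may change. For a signed measure $\Lambda$, $\|\Lambda\|$ is its total variation norm, $\Lambda^\pm$ are its positive and negative parts, and $\hat\Lambda(\omega)=\int e^{\mathrm i\omega x}d\Lambda(x)$.

## 2 Screening and deconvolution FDR control procedure

Let $X_{k,i,j}$ be component $i$ of observation $k$ in sample $j$. The observation vectors are i.i.d. within each sample. Screening produces nested candidate sets $B$. For each of them we construct an upper confidence bound $\hat a(B)$ for its proportion of true nulls.

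*Case I, normal populations with $\sigma_{i,1}=\sigma_{i,2}$.* The pooled residual sum of squares is a sum of squares of $\nu$ fixed orthonormal contrasts. Write $\nu=\nu_1+\nu_2$ with $\nu_1\ge1$ and $\nu_2\ge2$. Let $\hat\sigma_{i,S}^2$ be the mean square of the first $\nu_1$ contrasts, and $\hat\sigma^2_{i,T}$ that of the others. Define
$$S_i=\frac{n_1\bar X_{i,1}+n_2\bar X_{i,2}}{\sqrt n\,\hat\sigma_{i,S}},\qquad T_i=\sqrt{\frac{n_1n_2}{n}}\,\frac{\bar X_{i,1}-\bar X_{i,2}}{\hat\sigma_{i,T}}.$$
These are Liu's statistics with separate denominators. For all parameter values they are independent, with noncentral laws $t_{\nu_1}(h_i)$ and $t_{\nu_2}(\delta_i)$.

For $1\le k\le m$, the candidate $B_k$ consists of the $k$ indices with the largest $|S_i|$. Let $\hat F_k$ be the empirical distribution function of $\{T_i:i\in B_k\}$, and put $F_G(t)=\int\mathsf P(t_{\nu_2}(\delta)\le t)\,dG(\delta)$. Define
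$$\hat a(B_k)=\sup\big\{G(\{0\}):\ \|F_G-\hat F_k\|_\infty\le2\sqrt{\ell/k}\big\},\tag{2.1}$$
where $G$ ranges over probability measures and $\sup\emptyset=1$.

*Case II, general populations with variances not necessarily equal.* The laws of the $t$ statistics are now not known accurately enough for deconvolution. We estimate a smoothed count of the nulls directly. For $c>0$ and $0<\eta<1$, let
$$\psi_\eta(x)=\frac{\cos^2\big(\frac{1-\eta}2\sqrt{x^2-c^2}\big)}{\cosh^2\big(\frac{1-\eta}2c\big)}\Big(\frac{\sin(\eta x/2)}{\eta x/2}\Big)^2 .$$
The first factor is built from the classical entire analogue of a Chebyshev polynomial. We have
$$\psi_\eta(0)=1,\qquad 0\le\psi_\eta\le1,\qquad \psi_\eta(x)\le\operatorname{sech}^2\big(\tfrac{1-\eta}2c\big)\ \text{ for }|x|\ge c.\tag{2.2}$$
Also $\psi_\eta$ has exponential type $1$ and integral at most $2\pi/\eta$. By the Paley–Wiener theorem, $\psi_\eta(x)=\int_{-1}^1q_\eta(\omega)e^{\mathrm i\omega x}d\omega$ with $|q_\eta|\le1/\eta$.

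Put $\eta_m=1/\log\ell$ and $\epsilon=\ell^{-2}$. From the first $\lceil\eta_mn_j\rceil$ observations of sample $j$, compute pilot means $\tilde\mu_{i,j}$ and variances $\tilde\sigma^2_{i,j}$. The remaining $N_j$ observations form the main sample. Suppressing $i$, let $\tilde v_j^2=\tilde\sigma_j^2/N_j$, $\tilde v^2=\tilde v_1^2+\tilde v_2^2$ and
$$D(x_1,x_2)=\frac{x_1-x_2}{\tilde v},\qquad H(x_1,x_2)=\frac1{\tilde v}\Big(\frac{\tilde v_2}{\tilde v_1}x_1+\frac{\tilde v_1}{\tilde v_2}x_2\Big).$$
The statistics $T_i$ and $S_i$ are $D$ and $H$ evaluated at the main-sample means. For real $\omega$ and complex $z$, define $w_1,w_2$ by $\mathrm i\omega D(x)+zH(x)=w_1x_1+w_2x_2$. With $k$ running over the main sample, set
$$U_i(\omega,z)=\prod_{j=1}^2e^{w_j\tilde\mu_j}\prod_k\Big(1+\frac{w_j(X_{k,i,j}-\tilde\mu_j)}{N_j}\Big),$$
$$W_{i,\lambda}(\omega)=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}z=1}\{U_i(\omega,z)+U_i(\omega,-z)\}\,e^{-\lambda z+(1+2\epsilon)z^2/2}\,\frac{dz}z.$$
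Given the pilot data, the expectation of $U_i$ depends on the populations only through their means. This property replaces normality.

For integers $1\le\lambda\le4\sqrt\ell$, the candidate is $B_\lambda=\{i:|S_i|\ge\lambda\text{ or }|T_i|\ge3\sqrt\ell\}$. Let $k_\lambda=|\{i:|S_i|\ge\lambda\}|$. If $k_\lambda<m^{\eta_m}$, put $\hat V_\lambda=k_\lambda$. Otherwise put $\hat\tau_\lambda=\lfloor(\log k_\lambda-\eta_m\ell)^{1/2}\rfloor$ and
$$\hat V_\lambda=\min\Big\{k_\lambda,\ \eta_mk_\lambda+\operatorname{Re}\sum_{i=1}^m\int_{-1}^1q_{\eta_m}(\omega)W_{i,\lambda}(\hat\tau_\lambda\omega)\,d\omega\Big\}.$$
Define $\hat a(B_\lambda)=\hat V_\lambda/\max(1,|B_\lambda|)$.

> **FDR control with screening and deconvolution (SD).** For a target FDR $m^{-2}<\alpha<1$, put $\alpha'=\alpha-m^{-2}$. Reject the hypotheses in the largest candidate $B$ with $\hat a(B)\le\alpha'$. If there is no such candidate, reject nothing.

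The *randomized SD procedure* fixes the index of one candidate $B$ in advance. It rejects all of $B$ with probability $\alpha'/\max\{\alpha',\hat a(B)\}$, and otherwise rejects nothing. We need it only to attain the minimax value below the threshold. See Nie and Wu (2023) on the role of randomization when only the mean of the false discovery proportion is constrained.

## 3 Theoretical results

### 3.1 FDR and FDP control

For a rejection set $\mathcal R$, let $FDP=|\mathcal R\cap\mathcal H_0|/\max(1,|\mathcal R|)$ and $FDR=\mathsf E[FDP]$. We use the Case I procedure under (C1) and the Case II procedure under (C2).

**(C1).** All $X_{k,i,j}$ are independent and normal, $\sigma_{i,1}=\sigma_{i,2}=\sigma_i$, and $n\ge5$. The $\sigma_i$ are arbitrary.

**(C2).** For fixed $t_0,K_1,c_0,K>0$ and $\zeta>5$, we have $\mathsf E\exp(t_0|X_{k,i,j}-\mu_{i,j}|/\sigma_{i,j})\le K_1$ and $\min(n_1,n_2)\ge c_0\ell^\zeta$. For each $i$, the data of components $i$ and $i'$ are independent for all but at most $K$ indices $i'$.

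The moment and sample size conditions in (C2) are those of Liu (2014). The dependence condition here covers the non-null components as well. We take $K_1$ large enough to admit the normal law.

**Theorem 3.1.**

(i) *Under (C1), for all $m\ge21$ and all mean vectors, the SD procedure satisfies $\mathsf P(FDP>\alpha)\le m^{-2}$ and $FDR\le\alpha$.*

(ii) *Under (C2), it satisfies $\mathsf P(FDP>\alpha)\to0$ and $FDR\le\alpha+o(1)$, uniformly over the populations and their means.*

*The FDR bounds also hold for the randomized SD procedure.*

Neither sparsity nor a diverging number of rejections is required.

### 3.2 Minimax power and power comparison

Fix $0\le\gamma<\beta<1$, $0\le h_0\le2$, $0<\rho\le1$ and a sequence $\kappa_m\ge\kappa>h_0+\sqrt{2(1-\beta)}$. Put $s=\lfloor m^\beta\rfloor$ and $L=\log s$. Let $\Theta(d)$ be the class of populations in the model considered for which some set $\mathcal S\supseteq\mathcal H_1$ of size $s$ has the following properties:

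- $|h_i|\le h_0\sqrt\ell$ for all but at most $m^\gamma$ indices $i\notin\mathcal S$;
- $|h_i|\ge\kappa_m\sqrt\ell$ for all $i\in\mathcal S$;
- $|\delta_i|\ge d$ for at least $\rho s$ indices $i\in\mathcal S$.

For $\mathcal S=\mathcal H_1$ and $\kappa_m=\kappa$, the first two are Liu's sparsity and screening conditions, with every signal screened. Define $\text{power}=|\mathcal R\cap\mathcal H_1|/|\mathcal H_1|$.

For $0<b<\infty$, let $\vartheta(b)\in(0,\pi/2)$ solve $\vartheta\tan\vartheta+\log\cos\vartheta=1/b$, and put
$$\mathcal E(b)=b\{\sec\vartheta(b)-1\}.\tag{3.1}$$
The derivatives of $\sec\vartheta-1$ and of $\vartheta\tan\vartheta+\log\cos\vartheta$ have ratio $\sin\vartheta/\vartheta$. Hence $\mathcal E$ increases continuously from $\mathcal E(0)=2/\pi$ to $\mathcal E(\infty)=1$. For fixed $c>0$, set
$$\tau_m=\sqrt{\mathcal E(\nu/L)\,L},\qquad d_m=c/\tau_m,\qquad a^*=1-\rho\tanh^2(c/2).$$
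In Case II the procedure is run with this $c$. In Case I we require
$$\nu_1=o(\nu+\ell),\quad\text{and either }\ \nu_1/\ell\to\infty\ \text{ or }\ \kappa_mm^{-1/\nu_1}\to\infty.\tag{3.2}$$
If $n/\ell\to\infty$, (3.2) can be met with $\kappa_m=\kappa$. If $n\asymp\ell$, it can be met for any $\kappa_m\to\infty$. For fixed $n$ it requires polynomially large $\kappa_m$, because $S_i$ then has polynomial tails.

**Theorem 3.2.** *Assume (C1) and (3.2), or assume (C2).*

(i) *If $a^*<\alpha$, the SD procedure satisfies $\inf_{\Theta(d_m)}\mathsf E[\text{power}]\to1$.*

(ii) *For every $c>0$, the randomized SD procedure with a suitable non-random candidate index satisfies $\liminf_m\inf_{\Theta(d_m)}\mathsf E[\text{power}]\ge\min(1,\alpha/a^*)$.*

The converse applies to all possibly randomized procedures based on the full data. They may depend on every constant above.

**Theorem 3.3.** *Assume (C1), with arbitrary sequences $n_1,n_2$ and $\kappa_m$.*

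(i) *If $\sup FDR\le\alpha+o(1)$, where the supremum is over all means and variances, then*
$$\limsup_{m\to\infty}\ \inf_{\Theta(d_m)}\mathsf E[\text{power}]\le\min(1,\alpha/a^*).$$

(ii) *If $a^*>\alpha$ and $\sup\mathsf P(FDP>\alpha+\varepsilon)\to0$ for every $\varepsilon>0$, then $\inf_{\Theta(d_m)}\mathsf E[\text{power}]\to0$.*

For the sample sizes in (C2), model (C1) is a submodel of (C2). So in both settings of Theorem 3.2, the minimax power converges to
$$\min\Big\{1,\ \frac{\alpha}{1-\rho\tanh^2(c/2)}\Big\}.$$
For $\rho=1$ this is $\min\{1,\alpha\cosh^2(c/2)\}$. Under FDP control, the limit for $\rho=1$ jumps from $0$ to $1$ at $c_\alpha=2\operatorname{arccosh}(\alpha^{-1/2})$.

**Remark.** Information about the non-null laws is necessary. Take known variances and normal data. Consider a procedure based on $(S_i,T_i)$ that controls the FDR whenever all these statistics are independent and the null $T_i$ are standard normal, whatever the non-null laws are. The B-H method is an example, as are the finite-sample covariate methods cited in Section 1.

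Let $\delta_i=\pm d$ on $\mathcal S$, with independent random signs and $d\to0$. The density of $T_i$ is $e^{-d^2/2}\cosh(dt)\phi(t)\ge e^{-d^2/2}\phi(t)$. The same data law therefore arises when each $i\in\mathcal S$ is null with probability $e^{-d^2/2}$. Under that explanation there are $o_{\mathsf P}(s)$ signals, so FDR control forces $\mathsf P(|\mathcal R|\ge\varepsilon s)\le\alpha+o(1)$ for every $\varepsilon>0$. Such a procedure has worst-case power at most $\alpha+o(1)$ for every sequence $d\to0$.

## 4 Numerical results

The following values are computed from (3.1).

| $\nu/\log s$ | $0$ | $0.1$ | $0.5$ | $1$ | $2$ | $10$ | $\infty$ |
|---|---|---|---|---|---|---|---|
| $\mathcal E$ | 0.64 | 0.74 | 0.85 | 0.90 | 0.94 | 0.98 | 1 |

Unknown variances thus raise the threshold for $|\delta_i|$ by a factor of at most $\sqrt{\pi/2}\approx1.25$. For $\alpha=0.01,0.05,0.1$, the critical constant is $c_\alpha\approx5.99,\ 4.36,\ 3.64$. These are asymptotic constants on a logarithmic scale. We report no simulations and make no claim about their accuracy at moderate $s$.

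## 5 Discussion

The discoveries at this boundary are collective. At least a fraction $1-\alpha$ of the rejected hypotheses are false with high probability, but the data say almost nothing about the sign of a difference of size $d_m$. The results also rely on the null hypotheses being exact equalities.

The SD procedure is designed for $\gamma<\beta$. When nulls dominate every screened set, the US procedure or the B-H method is the appropriate tool. The SD procedure can be combined with the B-H method by splitting $\alpha$, since the FDP of a union is at most the sum of the FDPs.

For sample sizes below those in (C2), we have treated only normal populations with equal variances. The constant for other populations in that range remains open.

## 6 Proof of main results

### 6.1 Proof of Theorem 3.1

Consider the event
$$|B\cap\mathcal H_0|\le\hat a(B)|B|\quad\text{for every candidate }B.\tag{6.1}$$
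On this event the SD procedure has $FDP\le\alpha'$, and the randomized procedure has conditional mean FDP at most $\alpha'$. It suffices to show that (6.1) fails with probability at most $m^{-2}$ in Case I and $o(1)$ in Case II.

*Case I.* Condition on all $S_i$, and let $G_k$ be the empirical law of $\{\delta_i:i\in B_k\}$. The $T_i$ remain independent, and $\mathsf E\hat F_k=F_{G_k}$. Apply Hoeffding's inequality at the $j/k$ quantiles of $F_{G_k}$, $1\le j<k$. With probability at least $1-2(k-1)m^{-4}$,
$$\|\hat F_k-F_{G_k}\|_\infty\le\sqrt{2\ell/k}+1/k\le2\sqrt{\ell/k},\tag{6.2}$$
where we used $\ell\ge3$. The failure probabilities sum to at most $m^{-2}$. Under (6.2), $G_k$ is feasible in (2.1), which gives (6.1).

*Case II.* Let $n'$ be a pilot sample size. Truncate the standardized observations at $C\log(mn')$ and apply Bernstein's inequality. With probability tending to one, uniformly in $i$ and $j$,
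$$\frac{|\tilde\mu_{i,j}-\mu_{i,j}|}{\sigma_{i,j}}+\Big|\frac{\tilde\sigma_{i,j}^2}{\sigma_{i,j}^2}-1\Big|\le C\sqrt{\frac\ell{n'}}+\frac{C\ell\log^2(mn')}{n'}=o(\epsilon).\tag{6.3}$$
Condition on pilot data satisfying (6.3). Let $\tilde\delta_i$ and $\tilde h_i$ be $D$ and $H$ evaluated at the true means. For a given $\lambda$, put
$$p_i=\bar\Phi(\lambda-\tilde h_i)+\bar\Phi(\lambda+\tilde h_i),\qquad M=\sum_ip_i.$$

We use Cramér's theorem in the following form (Saulis and Statulevičius, 1991). Let $\xi_k$ be independent and centered, with total variance one and $\mathsf E|\xi_k|^r\le r!\,\varsigma^{r-2}\mathsf E\xi_k^2$ for $r\ge3$. Then, as $\varsigma\to0$,
$$\mathsf P\Big(\sum\xi_k\ge x\Big)=\bar\Phi(x)\{1+O(\varsigma(1+x_+^3))\}\quad\text{for }x\le\varsigma^{-1/3}.$$
Here $\varsigma=O(\ell^{-\zeta/2})$, and $S_i$ and $T_i$ have variance $1+O(\epsilon)$. Hence
$$\mathsf P(|S_i|\ge\lambda)=p_i+O(p_i/\ell+m^{-4}).$$
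Also, with probability tending to one, no null has $|T_i|\ge3\sqrt\ell$.

By (C2), the variance of a sum over components is at most $C$ times the sum of the second moments. If $M<m^{\eta_m}/2$, Chebyshev's inequality gives $\mathsf P(k_\lambda\ge m^{\eta_m})\le Cm^{-\eta_m}$. If $M\ge m^{\eta_m}/2$, it gives
$$k_\lambda=M+O(M/\ell),\qquad|\{i\in\mathcal H_0:|S_i|\ge\lambda\}|=\sum_{i\in\mathcal H_0}p_i+O(M/\ell),\tag{6.4}$$
except with probability $C\ell^2m^{-\eta_m}$.

In the latter case, let $\tau\ge0$ be an integer with $e^{\tau^2}\le2Mm^{-\eta_m}$. By Lemma 6.1 below, the sum on the left of (6.5) has variance at most $C\ell^3M^2m^{-\eta_m}$. So, except with probability $C\ell^5m^{-\eta_m}$,
$$\sum_i\int q_{\eta_m}(\omega)W_{i,\lambda}(\tau\omega)\,d\omega=\sum_ip_i\psi_{\eta_m}(\tau\tilde\delta_i)+O\Big(\frac M{\eta_m\ell}\Big).\tag{6.5}$$
There are $O(\ell)$ pairs $(\lambda,\tau)$, so all these statements hold together with probability tending to one. By (6.4), $\hat\tau_\lambda$ is one of the integers $\tau$ considered. By (2.2), the main term in (6.5) is at least $\sum_{i\in\mathcal H_0}p_i$. The margin $\eta_mk_\lambda$ exceeds all error terms, and (6.1) follows. ∎

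**Lemma 6.1.** *Given pilot data satisfying (6.3), uniformly for $\omega^2\le\ell$,*
$$\mathsf EW_{i,\lambda}(\omega)=p_ie^{\mathrm i\omega\tilde\delta_i}+O(p_i/\ell+m^{-4}),\qquad\mathsf E|W_{i,\lambda}(\omega)|^2\le C\ell^2e^{\omega^2}(p_i+m^{-4}).$$

*Proof.* Suppress $i$. The vector $(w_1\tilde v_1,w_2\tilde v_2)$ is a real orthogonal transform of $(\mathrm i\omega,z)$. This is where the zero correlation of screening and testing enters. Thus $\sum_j|w_j|^2\tilde v_j^2=Q:=\omega^2+|z|^2$.

With $y_j=w_j(\mu_j-\tilde\mu_j)/N_j$,
$$\mathsf EU=e^{\mathrm i\omega\tilde\delta+z\tilde h}\prod_j\{(1+y_j)e^{-y_j}\}^{N_j}.$$
For every complex $y$, $|(1+y)e^{-y}-1|\le e^{2|y|^2}-1$. Indeed, the left side is at most $|y|^2$ when $|y|\le1$, and is always at most $1+e^{|y|^2/2}$. Each random factor of $U$ has second absolute moment
$$1+2\operatorname{Re}y_j+|w_j|^2\{\sigma_j^2+(\mu_j-\tilde\mu_j)^2\}/N_j^2.$$
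Writing $t=\operatorname{Re}z$, we obtain from (6.3)
$$|\mathsf EU-e^{\mathrm i\omega\tilde\delta+z\tilde h}|\le e^{t\tilde h}(e^{\epsilon Q}-1),\qquad\mathsf E|U|^2\le e^{2t\tilde h+(1+\epsilon)Q}.\tag{6.6}$$

By symmetry it suffices to treat the term $U(\omega,z)$ in $W$. Put $x=\lambda-\tilde h$. If $U$ is replaced by $e^{\mathrm i\omega\tilde\delta+z\tilde h}$, the integral equals
$$e^{\mathrm i\omega\tilde\delta}\bar\Phi\big(x/\sqrt{1+2\epsilon}\big)=e^{\mathrm i\omega\tilde\delta}\bar\Phi(x)+O(\bar\Phi(x)/\ell+m^{-4}).$$
As a function of $z$, $U$ is a polynomial times an exponential, so the contour may be moved. On a line $\operatorname{Re}z=t$ with $1\le|t|\le3\sqrt\ell$, use (6.6) and Minkowski's inequality. The bias and the $L^2$ norm of the integral are respectively at most
$$\frac C{\ell|t|}e^{-tx+t^2/2}\qquad\text{and}\qquad\frac{C\ell}{|t|}e^{\omega^2/2-tx+t^2}.$$
For $x>2$, take $t=\min(x,3\sqrt\ell)$ in the first bound and half this value in the second. For $x\le2$, take $t=-1$ and apply (6.6) also to the residue $U(\omega,0)$. The claims follow from $\bar\Phi(x)\asymp e^{-x^2/2}/x$ for $x>2$ and $\bar\Phi(x)\asymp1$ for $x\le2$. ∎

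### 6.2 Proof of Theorem 3.2

Take any sequence of populations in $\Theta(d_m)$. By passing to subsequences, assume $\nu/L\to b\in[0,\infty]$. We find a candidate $B$ with non-random index such that
$$|B\triangle\mathcal S|=o_{\mathsf P}(s),\qquad\hat a(B)\le a^*+o_{\mathsf P}(1).\tag{6.7}$$
Since the candidates are nested and $|\mathcal H_1|\ge\rho s$, this proves both parts. Fix $\kappa'$ with $h_0+\sqrt{2(1-\beta)}<\kappa'<\min(\kappa,4)$. Then
$$m^\gamma+m^{1-(\kappa'-h_0)^2/2+o(1)}=o(s).\tag{6.8}$$

*Case I.* We first find $\lambda$ for which $B'=\{i:|S_i|\ge\lambda\}$ satisfies $\mathsf E|B'\triangle\mathcal S|=o(s)$.

If $\nu_1/\ell\to\infty$, then $\hat\sigma_{i,S}/\sigma_i=1+o(1)$ except with probability $O(m^{-2})$. So $\lambda=\kappa'\sqrt\ell$ works, by (6.8). Under the other alternative in (3.2), take $\lambda=8m^{1/\nu_1}\sqrt\ell$. Chernoff's bound $\mathsf P(\hat\sigma_{i,S}/\sigma_i\le u)\le(\sqrt e\,u)^{\nu_1}$ shows that an index with $|h_i|\le2\sqrt\ell$ is selected with probability $O(1/m)$. An index in $\mathcal S$ is selected with probability tending to one.

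The sets $B'$ and $B_s$ are nested, so $|B_s\triangle\mathcal S|\le2|B'\triangle\mathcal S|=o_{\mathsf P}(s)$. Under (6.2), every $G$ feasible for $B_s$ satisfies $\|F_G-F_{G_s}\|_\infty\le4\sqrt{\ell/s}$. Also $\nu_2/L\to b$. For fixed $\eta$, Lemma 6.3 below and (2.2) give, uniformly over such $G$,
$$G(\{0\})\le\int\psi_\eta(\tau_m\delta)\,dG=\int\psi_\eta(\tau_m\delta)\,dG_s+o(1)\le1-\rho\tanh^2\big(\tfrac{1-\eta}2c\big)+o_{\mathsf P}(1).$$
Letting $\eta\to0$ proves (6.7) for $B=B_s$.

*Case II.* Take $\lambda=\lfloor\kappa'\sqrt\ell\rfloor$. By (6.3), $\tilde v_j=v_j(1-\eta_m)^{-1/2}(1+O(\epsilon))$. Hence
$$\tilde\delta_i=(1+o(1))\delta_i,\qquad\tilde h_i=\sqrt{1-\eta_m}\,h_i+O(\epsilon)(|h_i|+|\delta_i|).$$
By (6.8), $\sum_{i\notin\mathcal S}p_i=o(s)$. For $i\in\mathcal S$, we have $p_i\to1$ if $|\delta_i|\le\ell$, and $\mathsf P(|T_i|\ge3\sqrt\ell)\to1$ otherwise. Thus $|B_\lambda\triangle\mathcal S|=o_{\mathsf P}(s)$.

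If $k_\lambda\le s/\ell$, then $\hat V_\lambda\le s/\ell$. Otherwise $\hat\tau_\lambda\sim\sqrt L\sim\tau_m$. Then (6.5) and the formula for $\psi_\eta$ give
$$\hat V_\lambda\le\sum_{i\in\mathcal S}\psi_{\eta_m}(\hat\tau_\lambda\tilde\delta_i)+o_{\mathsf P}(s)\le a^*s+o_{\mathsf P}(s).$$
This proves (6.7). ∎

It remains to prove Lemma 6.3. We use the following fact about degrees of freedom.

**(M)** For $\nu'<\nu$, multiplication by an independent positive variable whose law is free of $\delta$ turns $t_\nu(\delta)$, or $N(\delta,1)$, into $t_{\nu'}(\delta)$.

This holds because $\chi_\nu^2$ times an independent $\mathrm{Beta}(\nu'/2,(\nu-\nu')/2)$ variable has law $\chi^2_{\nu'}$.

Let $f_\delta$ be the density of $\operatorname{arsinh}(t_\nu(\delta)/\sqrt{2\nu})$. This is the large-$\nu$ form of the variance-stabilizing transformation of the noncentral $t$ law (Laubscher, 1960). Put $f_\Delta=\int f_\delta\,d\Delta(\delta)$, $c_\nu=\mathsf E\chi_\nu/\sqrt\pi\asymp\sqrt\nu$ and $r(\vartheta)=\sqrt{\sec\vartheta-1}$. Let $\chi$ have the $\chi_{\nu+1}$ law.

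**Lemma 6.2.** *With $\xi=\tanh y$,*
$$f_\delta(y)=c_\nu(\cosh y)^{-\nu}\,\mathsf E\exp\big(-\tfrac12\chi^2\xi^2+\sqrt2\,\delta\chi\xi-\tfrac12\delta^2\big).\tag{6.9}$$
*This extends analytically to $\delta=\delta'+\mathrm i\delta''\in\mathbb C$ and to $y=x+\mathrm i\vartheta/2$ with $|\vartheta|<\pi/2$. There is a real $P=P(y)$ with $|P|\ge|\sinh x|$ such that*
$$|f_\delta(y)|\le\frac{c_\nu|\cosh y|}{(\cos\vartheta)^{(\nu+1)/2}}\,\mathsf E\exp\big\{-\tfrac12(\delta'-\chi P)^2+|\delta''|r(\vartheta)\chi+\tfrac12\delta''^2\big\}.\tag{6.10}$$
*For $0\le\vartheta<\pi/2$,*
$$f_\delta(\mathrm i\vartheta/2)=\frac{c_\nu\cos(\vartheta/2)}{(\cos\vartheta)^{(\nu+1)/2}}\,e^{-\delta^2/2}\,\mathsf Ee^{\mathrm i\delta r(\vartheta)\chi}.\tag{6.11}$$

*Proof.* For real $y$ and $\delta$, size-biasing gives
$$f_\delta(y)=\sqrt2\cosh y\ \mathsf E\big[\chi_\nu\,\phi(\sqrt2\chi_\nu\sinh y-\delta)\big]=\sqrt{2\pi}\,c_\nu\cosh y\ \mathsf E\phi(\sqrt2\chi\sinh y-\delta).\tag{6.12}$$
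The density of $\chi$ is proportional to $u^\nu e^{-u^2/2}$. The substitution $u\mapsto u/\cosh y$ gives (6.9).

The map $\tanh$ takes the strip conformally onto the unit disc, with
$$\xi=\frac{\sinh2x+\mathrm i\sin\vartheta}{\cosh2x+\cos\vartheta},\qquad1-|\xi|^2=\frac{\cos\vartheta}{|\cosh y|^2}=\frac{2\cos\vartheta}{\cosh2x+\cos\vartheta}.$$
The real part of the exponent in (6.9) is
$$\tfrac12\chi^2|\xi|^2-\tfrac12(\delta'-\sqrt2\chi\operatorname{Re}\xi)^2-\sqrt2\chi\delta''\operatorname{Im}\xi+\tfrac12\delta''^2.$$
This gives locally uniform convergence, and hence analyticity. Absorb the first term by the substitution $u\mapsto u/\sqrt{1-|\xi|^2}$, and put $P+\mathrm iP'=\sqrt2\,\xi/\sqrt{1-|\xi|^2}$. The displayed formulas give $|P|\ge|\sinh x|$ and $|P'|\le r(\vartheta)$, with equality in the latter at $x=0$. This proves (6.10). The same substitution at $x=0$ proves (6.11). ∎

**Lemma 6.3.** *Let $\nu\ge2$, $\nu/L\to b\in[0,\infty]$ and $\tau^2/L\to\mathcal E(b)$. Let $\Delta=\Delta_m$ be a difference of two probability measures. Suppose $\|F_\Delta\|_\infty\le e^{-L/2+o(L)}$, where $F_\Delta$ is formed with $\nu$ degrees of freedom. Then $\int\psi_\eta(\tau\delta)\,d\Delta(\delta)\to0$ for every fixed $\eta$.*

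*Proof.* Symmetrizing $\Delta$ preserves the hypothesis and the integral, so assume $\Delta$ is symmetric. Along a subsequence, its image under $\delta\mapsto\tau\delta$ converges vaguely to a finite symmetric signed measure $\Gamma$. The function $\psi_\eta$ vanishes at infinity and has spectrum in $[-1,1]$. It therefore suffices to show that $\hat\Gamma=0$ on $(0,1)$.

*Suppose $b>0$.* Fix $0<b'<b$. By (M), we may replace $\nu$ by $\lfloor b'L\rfloor$. Put $\vartheta_*=\vartheta(b')$ and $\mathcal F(y)=F_\Delta(\sqrt{2\nu}\sinh y)$. Then $\mathcal F$ extends to the strip as a primitive of $f_\Delta$.

In the strip, $\cosh x/\sqrt2\le|\cosh y|\le\cosh x$. By (6.10), $|\mathcal F(y)/\cosh y|\le e^{o(L)}(\cos\vartheta_*)^{-\nu/2}$ for $0\le\operatorname{Im}y\le\vartheta_*/2$. On the real line this function is at most $e^{-L/2+o(L)}$. Apply the three-lines theorem, and then Cauchy's estimate on a disc of radius $1/L$. For fixed $0<\vartheta<\vartheta_*$, we get
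$$|f_\Delta(\mathrm i\vartheta/2)|(\cos\vartheta)^{\nu/2}\le\exp\Big\{\frac\nu2\big(\vartheta\tan\vartheta_*+\log\cos\vartheta-1/b'\big)+o(L)\Big\}.$$
The expression in parentheses increases strictly to $0$ as $\vartheta\uparrow\vartheta_*$. So (6.11) gives
$$\int e^{-\delta^2/2}\,\mathsf Ee^{\mathrm i\delta r\chi}\,d\Delta(\delta)\to0\quad\text{boundedly for }0<r<r(\vartheta_*).$$

Integrate this against a smooth $g(r)$ with compact support in that interval. Since $\chi/\tau\to u_0:=\sqrt{b'/\mathcal E(b)}$ in probability, the functions $e^{-x^2/(2\tau^2)}\mathsf E\hat g(x\chi/\tau)$ converge uniformly to $\hat g(u_0x)$. Thus $\int g(r)\hat\Gamma(u_0r)\,dr=0$ for all such $g$. Hence $\hat\Gamma$ vanishes on $(0,\sqrt{\mathcal E(b')/\mathcal E(b)})$. Let $b'\uparrow b$.

*Suppose $b=0$.* By (M), we may take $\nu=2$. For $y\ge0$, direct integration gives
$$\mathsf P\big(|t_2(\delta)|\le2\sinh y\big)=\Big(\frac{2\sinh^2y}{\cosh2y}\Big)^{1/2}\exp\Big(-\frac{\delta^2}{2\cosh2y}\Big).$$
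The first factor is at least $\tanh y$. Hence the function $\tanh y\int\exp\{-\delta^2/(2\cosh2y)\}\,d\Delta(\delta)$ has modulus at most $e^{-L/2+o(L)}$ on the real line. It is analytic and bounded by $2$ for $|\operatorname{Im}y|<\pi/4$.

Fix $w>0$, and apply the three-lines theorem at $y=\mathrm i\vartheta/2$ with $\cos\vartheta=w/\tau^2$. Since $\tau^2\sim2L/\pi$, we have $1-2\vartheta/\pi\sim w/L$. In the limit,
$$\Big|\int e^{-x^2/(2w)}\,d\Gamma(x)\Big|\le2e^{-w/2}.$$
By Parseval's identity, $\int_0^\infty e^{-w\omega^2/2}\hat\Gamma(\omega)\,d\omega=O(e^{-w/2})$ as $w\to\infty$.

It follows that $\int_0^1e^{w(1-\omega^2)/2}\hat\Gamma(\omega)\,d\omega$ is bounded for $w\ge0$. This function of $w$ is entire of exponential type, and is also bounded for $\operatorname{Re}w\le0$. By the Phragmén–Lindelöf theorem in the two remaining quadrants, it is bounded and hence constant. It tends to $0$ as $w\to-\infty$. Uniqueness of the Laplace transform gives $\hat\Gamma=0$ on $(0,1)$. ∎

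### 6.3 Proof of Theorem 3.3

Assume along a subsequence that $\nu/L\to b\in[0,\infty]$. Fix a small $\varepsilon>0$, and let $G_0',G_1'$ be the priors of Lemma 6.5 below. Write $\mathbf e_x$ for the unit mass at $x$. Put $\rho'=\min(1,\rho+\varepsilon)$ and $G_l=\rho'G_l'+(1-\rho')\mathbf e_0$ for $l=0,1$. Then $a_m:=G_0(\{0\})\ge a^*-2\varepsilon-o(1)$. By convexity, the two $t_\nu$ mixtures still have squared Hellinger distance $o(1/s)$.

Let $\mathcal S=\{1,\ldots,s\}$. Outside $\mathcal S$, take zero means and unit variances. On $\mathcal S$, draw independently
$$\delta_i\sim G_l,\qquad\log\sigma_i\sim U[0,J],\qquad\sigma_ih_i\sim U[e^{2J},2e^{2J}].$$
Call the joint law of parameters and data $\mathsf P_l$. If $e^J\ge\kappa_m\sqrt\ell$, the parameter lies in $\Theta(d_m)$ with $\mathsf P_1$-probability tending to one.

The data of component $i$ are equivalent to the direction of its residual vector, which is uniform and independent of the rest, together with
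$$\bar T_i=\frac{\sqrt\nu(\delta_i+Z_i)}{R_i},\qquad\log\sigma_i+\log R_i,\qquad\sigma_ih_i+\sigma_iZ_i'.$$
Here $Z_i,Z_i'\sim N(0,1)$ and $R_i\sim\chi_\nu$ are independent. Given $(\delta_i,Z_i,Z_i',R_i)$, the last two quantities are within total variation distance $|\log R_i|/J+|Z_i'|e^{-J}$ of two independent uniform variables on the stated intervals.

Choose $J=J_m$ sufficiently large. Up to an error $o(1)$ in total variation, all data other than $(\bar T_i)_{i\le s}$ are then independent of $(\delta_i,\bar T_i)_{i\le s}$, with a law free of $l$. We treat them as randomization. In particular, $A=\{|\mathcal R\cap\mathcal S|\ge\varepsilon s\}$ satisfies $\mathsf P_1(A)=\mathsf P_0(A)+o(1)$. Therefore
$$\inf_{\Theta(d_m)}\mathsf E[\text{power}]\le\mathsf P_0(A)+\varepsilon/\rho+o(1).\tag{6.13}$$

Under $\mathsf P_0$ and given the data, the events $\{\delta_i=0\}$, $i\le s$, are independent. Their probabilities $l_i$ satisfy
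$$\mathsf E_0|l_i-a_m|=a_m\int|f_0-f_{G_0}|\le\int\min(2,|\delta|)\,dG_0(\delta)\to0.$$
By Chebyshev's inequality, $|\mathcal R\cap\mathcal S\cap\mathcal H_0|=a_m|\mathcal R\cap\mathcal S|+o_{\mathsf P}(s)$. All rejections outside $\mathcal S$ are false, so $FDP\ge a_m-o_{\mathsf P}(1)$ on $A$.

In part (i) this gives $(a^*-2\varepsilon)\mathsf P_0(A)\le\alpha+o(1)$. In part (ii) it gives $\mathsf P_0(A)\to0$ once $a^*-2\varepsilon>\alpha$. Substitute in (6.13) and let $\varepsilon\to0$. ∎

**Lemma 6.4.** *For $c,\varepsilon>0$, there are a finite signed measure $\Lambda$ and constants $\omega_0>1$ and $c_1>0$ such that:*

- *$\hat\Lambda=0$ on $[-\omega_0,\omega_0]$ and $\int x^4\,d|\Lambda|<\infty$;*
- *on $(-c,c)$, $\Lambda$ equals $\mathbf e_0$ plus $c_1$ times Lebesgue measure;*
- *$\|\Lambda^-\|\le\cosh^2(c/2)+\varepsilon$.*

*Moreover, if $R\ge1$ and $g$ is entire with $|g(z)|\le M\{1+(\operatorname{Re}z)^2\}$ for $|\operatorname{Im}z|\le R$, then*
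$$\Big|\int g\,d\Lambda\Big|\le CMR^4e^{-\omega_0R}.\tag{6.14}$$

*Proof.* Put $x_j=\sqrt{c^2+j^2\pi^2}$ and
$$\Lambda_c=\mathbf e_0-\frac{c\sinh c}2\sum_{j\in\mathbb Z}\frac{(-1)^j}{x_j^2}(\mathbf e_{x_j}+\mathbf e_{-x_j}).$$
The entire function $E(z)=\sqrt{z^2-c^2}\sin\sqrt{z^2-c^2}$ has simple zeros at $\pm x_j$, $j\ge0$. It satisfies $E(0)=-c\sinh c$, $E'(x_0)=2c$, and $E'(x_j)=(-1)^jx_j$ for $j\ge1$.

On centered squares of half-side $(k+\frac12)\pi$ with $k$ large, $|E(z)|\ge C^{-1}|z|e^{|\operatorname{Im}z|}$. So for $|\omega|\le1$ the residues of $e^{\mathrm i\omega z}/\{zE(z)\}$ sum to zero. This says that $\hat\Lambda_c(\omega)=0$. The negative atoms are those with even $j$, and
$$\|\Lambda_c^-\|=c\sinh c\sum_{j\in\mathbb Z}\frac1{c^2+4j^2\pi^2}=\cosh^2(c/2).$$

Take $c'$ slightly larger than $c$, and map $\Lambda_{c'}$ by $x\mapsto cx/c'$. Multiply the result by $(\sin(\eta x)/(\eta x))^4$, where $c'/c-4\eta>1$, and call it $\Lambda^{(c)}$. This measure has a finite fourth moment, and its Fourier transform vanishes for $|\omega|\le c'/c-4\eta$. It equals $\mathbf e_0$ on $(-c,c)$ and has negative mass at most $\cosh^2(c'/2)$. For small $c_1$, the measure $\Lambda=\Lambda^{(c)}+c_1\Lambda^{(2c)}*1_{(-c,c)}$ has the three listed properties.

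For (6.14), shifting the contour shows that $g(x)/(x+2\mathrm iR)^4$ has Fourier transform bounded by $\pi Me^{-R|\omega|}$. The measure $(x+2\mathrm iR)^4\Lambda$ has norm at most $CR^4$, and its Fourier transform vanishes on $[-\omega_0,\omega_0]$. Apply Parseval's identity. ∎

**Lemma 6.5.** *Let $\nu/L\to b\in[0,\infty]$ and $\varepsilon>0$. For large $m$, there are probability measures $G_0',G_1'$ such that:*

- *$G_1'(\{|\delta|<d_m\})=0$;*
- *$G_0'(\{0\})\ge\operatorname{sech}^2(c/2)-\varepsilon-o(1)$, and $G_0'\to\mathbf e_0$ weakly;*
- *their $t_\nu$ mixtures have squared Hellinger distance $o(1/s)$.*

*Proof.* Write $\tau=\tau_m$, so that $\tau^2/L\to\mathcal E(b)$. Let $\Delta$ be the image of $\Lambda$ under $x\mapsto x/\tau$. Let $\Pi$ have density $1/(2\delta^2)$ on $|\delta|\ge1$, so that $\Pi*\phi(z)\ge C^{-1}/(1+z^2)$.

Hellinger distance contracts under Markov kernels. By (M), we may therefore increase $\nu$, or replace $t_\nu(\delta)$ by $N(\delta,1)$, while keeping $\tau$ fixed. After such a replacement, we construct a real function $u$ such that, for some $\varepsilon_0>0$,
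$$\|u\|_1+\|u\|_\infty\to0,\qquad\int\frac{f_{\Delta-u}^2}{f_\Pi}\le e^{-(1+\varepsilon_0)L}.\tag{6.15}$$
Here $u$ is identified with the measure $u(\delta)\,d\delta$.

*Step 1: the case $b=\infty$.* Use $f_\delta=\phi(\cdot-\delta)$ and $u=0$. The Fourier transform of $\Delta*\phi$ is $\hat\Lambda(\omega/\tau)e^{-\omega^2/2}$. Plancherel's theorem gives $\int(1+z^2)(\Delta*\phi)^2\,dz\le e^{-\omega_0^2L+o(L)}$, which proves (6.15).

*Step 2: Fourier bounds for $b<\infty$.* By continuity of $\mathcal E$, choose $b'>b$ and $\vartheta_1\in(\vartheta(b'),\pi/2)$ with
$$\omega_1:=r(\vartheta_1)\sqrt{b'/\mathcal E(b)}<\omega_0.$$
Replace $\nu$ by $\lfloor b'L\rfloor$. Define
$$\Psi_t(\delta)=\int e^{\mathrm ity}\sqrt{\cosh y}\,f_\delta(y)\,dy,\qquad I(t)=\max_{0\le\vartheta\le\vartheta_1}(|t|\vartheta+\nu\log\cos\vartheta),\qquad t_1=\nu\tan\vartheta_1.$$

In (6.10), the bound $|P|\ge|\sinh x|$ implies
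$$\cosh^2x\ e^{-(\delta'-\chi P)^2/2}\le C(1+\delta'^2)(1+\chi^{-2}).$$
For $a\ge0$, the functions $\chi^{-2}$ and $e^{a\chi}$ are oppositely monotone. With Gaussian concentration, this gives $\mathsf E[(1+\chi^{-2})e^{a\chi}]\le2e^{a\sqrt{\nu+1}+a^2/2}$.

The integrand of $\Psi_t$ thus decays at least like $(\cosh x)^{-1/2}$ for $|\operatorname{Im}y|\le\vartheta_1/2$, and $\Psi_t$ is entire. Shift the contour to $\operatorname{Im}y=\operatorname{sgn}(t)\vartheta/2$ and optimize over $\vartheta$. This yields
$$|\Psi_t(\delta)|\le C\sqrt\nu\,(1+\delta'^2)\exp\big\{-I(t)/2+|\delta''|r(\vartheta_1)\sqrt{\nu+1}+C\delta''^2\big\}.\tag{6.16}$$

Let $g=\sqrt{\cosh y}\,f_\Delta$, so that $\hat g(t)=\int\Psi_t(x/\tau)\,d\Lambda(x)$. Write $g=g_1+g_2$, where $\hat g_1=\hat g\,1_{\{|t|\le t_1\}}$.

For $|t|\ge t_1$, we have $I(t)=I(t_1)+\vartheta_1(|t|-t_1)$. Also $\lim I(t_1)/L>1$, because $\vartheta_1>\vartheta(b')$. By (6.16) with real $\delta$, for some $\varepsilon_0>0$ and large $m$,
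$$\|g_2\|_2^2\le e^{-(1+2\varepsilon_0)L}.\tag{6.17}$$

For $|t|\le t_1$, apply (6.14) to $\Psi_t(z/\tau)$ with $R=\varepsilon_1\tau^2$. If $\varepsilon_1>0$ is small and fixed, then for some $\varepsilon_2>0$,
$$|\hat g(t)|\le\exp\big\{-I(t)/2-\varepsilon_1\tau^2(\omega_0-\omega_1-C\varepsilon_1)+o(L)\big\}\le e^{-I(t)/2-\varepsilon_2L}.\tag{6.18}$$

*Step 3: removal of the low frequencies.* We find a small $u$ with $\sqrt{\cosh y}\,f_u=g_1$ exactly. Put $p=\nu-\frac12$ and $(p)_j=p(p+1)\cdots(p+j-1)$. The function $g_1$ is entire and real on the real line. So in the strip we can expand
$$g_1(y)(\cosh y)^p=\sum_{j\ge0}A_j\xi^j,\qquad\xi=\tanh y,\quad A_j\in\mathbb R.$$
Integrate the squared modulus against $(1-|\xi|^2)^{p-2}$ over the unit disc, and change variables to $y$. All powers of $|\cosh y|$ cancel, and we get
$$\sum_j\frac{j!\,A_j^2}{(p)_j}=\frac{p-1}{2\pi}\int_{-\pi/2}^{\pi/2}\int_{\mathbb R}|g_1(x+\mathrm i\vartheta/2)|^2(\cos\vartheta)^{p-2}\,dx\,d\vartheta.$$

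By Plancherel's theorem, $\int|g_1(x+\mathrm i\vartheta/2)|^2dx=(2\pi)^{-1}\int_{|t|\le t_1}|\hat g(t)|^2e^{t\vartheta}dt$. For $|t|\le t_1$, $I(t)\ge0$ is the maximum of $t\vartheta+\nu\log\cos\vartheta$ over all $|\vartheta|<\pi/2$. Hence
$$e^{t\vartheta}(\cos\vartheta)^{p-2}=\big(e^{t\vartheta}\cos^\nu\vartheta\big)^{1-5/(2\nu)}e^{5t\vartheta/(2\nu)}\le Ce^{I(t)}.$$
With (6.18), this gives
$$\sum_j\frac{j!\,A_j^2}{(p)_j}\le C\nu^2e^{-2\varepsilon_2L}.\tag{6.19}$$

Let $\varphi_j$ be the orthonormal Hermite functions. The exponential in (6.9) is Bargmann's kernel at $z=\chi\xi$:
$$e^{-z^2/2+\sqrt2\delta z-\delta^2/2}=\pi^{1/4}\sum_j\varphi_j(\delta)\frac{z^j}{\sqrt{j!}}.$$
Put $M_j=\mathsf E\chi^j$, and define
$$u=\sum_ju_j\varphi_j,\qquad u_j=\frac{A_j\sqrt{j!}}{\pi^{1/4}c_\nu M_j}.$$
We have $M_0=1$, $M_1^2\ge\nu$ and $M_{j+2}=(\nu+1+j)M_j$. Induction gives
$$M_j^2\ge\tfrac12(p+1)_j\ge\frac{(j+1)(p)_j}{2p}.$$
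By (6.19),
$$\int\{u'^2+(1+\delta^2)u^2\}\,d\delta=\sum_j(2j+2)u_j^2\le C\nu^3e^{-2\varepsilon_2L}\to0.$$
The Cauchy–Schwarz inequality then gives $\|u\|_1+\|u\|_\infty\to0$.

Integrating (6.9) against $u$ term by term gives
$$f_u=(\cosh y)^{-\nu}\sum_jA_j\xi^j=g_1/\sqrt{\cosh y}.$$
The interchange is justified by $\sum_j|u_j||z|^j/\sqrt{j!}\le\|u\|_2e^{|z|^2/2}$ and $|\xi|<1$. Hence $f_{\Delta-u}=g_2/\sqrt{\cosh y}$. By (6.12) and Jensen's inequality,
$$f_\Pi(y)\ge\frac{C^{-1}\cosh y}{1+2(\nu+1)\sinh^2y}\ge\frac1{C\nu\cosh y}.$$
Together with (6.17), this proves (6.15).

*Step 4: the priors.* In both cases, let $\Delta'=\Delta-u+(\int u)\Pi$. Its total mass is zero, since $\hat\Lambda(0)=0$. Removing the mass in this way can only decrease the integral in (6.15). Put $N=\|\Delta'^-\|+1/L$ and
$$G_0'=\frac{\Delta'^++\Pi/L}N,\qquad G_1'=\frac{\Delta'^-+\Pi/L}N.$$

On $(-d_m,d_m)$, for large $m$, $\Delta'$ is $\mathbf e_0$ plus the positive density $c_1\tau-u$. So $G_1'$ has no mass there. Next, $G_0'(\{0\})=1/N$, and $1\le N\le\cosh^2(c/2)+\varepsilon+o(1)$. Since $\tau\to\infty$ and $\|u\|_1\to0$, we have $G_0'\to\mathbf e_0$ weakly. Finally, the squared Hellinger distance is at most
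$$\int\frac{(f_{G_0'}-f_{G_1'})^2}{f_{G_1'}}\le L\int\frac{f_{\Delta'}^2}{f_\Pi}\le Le^{-(1+\varepsilon_0)L}=o(1/s).\qquad∎$$
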